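# BEYOND THE SECANT ORDER IN THE PARALLEL SOLUTION OF SYSTEMS OF NONLINEAR EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** With $n$ concurrent function evaluations per step, the secant method solves $n$ nonlinear equations with order $1.618\ldots$. We give a method that uses the same number of evaluations and has order $1.839\ldots$, in every dimension, when the second derivative is Lipschitz. No deterministic method has a higher order on this class. Both results hold with $p$ processors for sparse systems in which each equation has $p$ unknowns. For full systems with $n=qp+r$, $q$ and $r$ fixed and $p$ large, we show that the secant order can always be exceeded. We also determine the exponential rate at which the best possible excess decays with $r$, even for entire functions.

**1. Introduction.** The multi-secant method of Coleman and Li [3] solves

$$F(x)=0,\qquad F=(f_1,\dots,f_n):R^n\to R^n, \tag{1}$$

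on $p\le n$ processors, each of which evaluates $F$ at one point per iteration. They proved local q-superlinear convergence when the Jacobian matrix $J(x)$ is Lipschitz. Here we ask how fast *any* method with $p$ concurrent evaluations can converge.

By a *$p$-processor method* we mean a deterministic rule which, in round $k=0,1,\dots$, chooses at most $p$ points, receives the values of $F$ there, and returns an approximation $x_{k+1}$. The rule may use the starting point $x_0$ and all earlier values in any way. The *order* of a sequence converging to $x^*$ is its r-order, $\liminf_k |\log\|x_k-x^*\||^{1/k}$.

Write $n=qp+r$ with $0\le r<p$. Linear interpolation at the latest $n+1$ points, if they are well placed, gives the *secant order* $\tau_q$, the positive root of $t^{q+1}=t^q+1$. For $p=n$ this is $1.618\ldots$, the order of the classical two-point secant method [8, Ch. 11]. The multi-secant method with $p=n$ reduces to that method when no component of the step vanishes. The finite-difference Newton method has order 2, but needs $n+1$ processors.

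For one equation, quadratic interpolation raises the order from $1.618\ldots$ to $1.839\ldots$ with no extra evaluations (Muller [6], Traub [12]). A quadratic in $n$ variables has about $n^2/2$ coefficients, so one might expect this gain to disappear as $n$ grows. Our main result is that with $p=n$ all of it survives. Let $\kappa_\alpha$ be the positive root of

$$t^3=t^2+t+\alpha,\qquad 0\le\alpha\le1,$$

so that $\kappa_0=1.618\ldots$ and $\kappa_1=1.839\ldots$.

* On systems with a simple zero and an $\alpha$-Hölder second derivative, the optimal order with $n$ processors is exactly $\kappa_\alpha$, for every $n$. The same is true with $p$ processors for every known sparsity pattern with exactly $p$ unknowns in each equation (Theorems 2 and 4).
* For full systems with $p<n$, $q$ and $r$ fixed and $p$ large, the optimal order exceeds $\tau_q$ by at least $c_q\tau_q^{-qr}/(r+1)$, where $c_q>0$, and by at most $8\tau_q^{-qr}$. This holds both for Lipschitz second derivatives and for entire functions (Corollary 9).

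The closest earlier method is that of Potra [10], who carried Traub's formula over to operator equations. It needs two new divided difference matrices per step, or $2n-1$ evaluations when they are formed coordinatewise. We use the same three-term formula with different divided differences. Li [5] used a secant relation to save one evaluation in the sparse finite-difference Newton method, and Schnabel and Frank [11] extracted second-order information from past iterates.

Bounds on the order of scalar methods with memory go back to Brent, Winograd and Wolfe [1] and, for parallel methods, to Winograd [13]. We borrow from [1] the device of successive corrections that preserve earlier function values. For systems, Woźniakowski [14] and Jankowska [4] studied maximal order for sequential iterations under conditions on the position of the points. Colbrook [2] recently settled the scalar problem without memory by keeping the root away from the zeros of Wronskians. Section 4 uses a related idea in several variables.

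We now describe the method. Suppose $f_i$ depends only on the variables in a known set $S_i$ with $|S_i|=p$. Smaller sets may be enlarged, and a full system is the case $p=n$. Following Newsam and Ramsdell [7], fix an $n\times p$ matrix $V=(v_0,\dots,v_{p-1})$ whose submatrices $V_i$, formed from the rows in $S_i$, are nonsingular. A Vandermonde matrix always serves, and $V=I$ serves for a full system. Define

$$A_id=V_i^{-1}d_{S_i}=\begin{pmatrix}\sigma_i(d)\\u_i(d)\end{pmatrix},\qquad \sigma_i(d)\in R,\quad u_i(d)\in R^{p-1}.$$

Then $\sigma_i(v_0)=1$. Since $d$ and $VA_id$ agree on $S_i$,

$$\nabla f_i(x)^T=\nabla f_i(x)^TVA_i. \tag{2}$$

In round $k$, node 0 evaluates $F$ at $y_k=x_k+\epsilon_kv_0$, and node $j$ evaluates it at $y_k+\epsilon_k^2v_j$, for $j=1:p-1$. Let $g_k^i\in R^{p-1}$ have components $[f_i(y_k+\epsilon_k^2v_j)-f_i(y_k)]/\epsilon_k^2$. Only the derivative along $v_0$ is missing. For $l<k$ put

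$$D^i_{kl}=\frac{f_i(y_k)-f_i(y_l)-\frac12(g^i_k+g^i_l)^Tu_i(y_k-y_l)}{\sigma_i(y_k-y_l)}. \tag{3}$$

By the trapezoidal rule, this approximates the mean of the missing derivatives at $y_k$ and $y_l$. Three points give three such means and three unknowns, whatever the dimension. We therefore take row $i$ of the Jacobian approximation $B_k$ to be

$$\left(D^i_{k,k-1}+D^i_{k,k-2}-D^i_{k-1,k-2},\ \ (g_k^i)^T\right)A_i. \tag{4}$$

Figure 1 gives the algorithm. Its one preliminary evaluation does not affect the order.

> Evaluate $F(x_0)$, and stop if it is zero;
> $\epsilon_0\leftarrow\|F(x_0)\|^{1/2}$; $\ \epsilon_1\leftarrow\epsilon_0/2$; $\ \epsilon_2\leftarrow\epsilon_0/4$;
> $\Lambda\leftarrow\log(1/\epsilon_0)$; $\ x_1\leftarrow x_0$; $\ x_2\leftarrow x_0$;
>
> **For** $k=0,1,2,\dots$
> &emsp; $y_k\leftarrow x_k+\epsilon_kv_0$;
> &emsp; Evaluate $F$ concurrently at $y_k$ and $y_k+\epsilon_k^2v_j$, $j=1:p-1$;
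> &emsp; **If** $k\ge2$
> &emsp;&emsp; Form $B_k$ by (3) and (4);
> &emsp;&emsp; $x_{k+1}\leftarrow y_k-B_k^{-1}F(y_k)$;
> &emsp;&emsp; $\epsilon_{k+1}\leftarrow\Lambda\,\epsilon_k\epsilon_{k-1}\epsilon_{k-2}^\alpha$;

FIG. 1. *Trapezoidal secant algorithm*

**2. Local Convergence and Order.** In this section we prove that the algorithm has order at least $\kappa_\alpha$.

Assumptions $(A_\alpha)$: $F(x^*)=0$ and $\|J(x^*)^{-1}\|\le K$. On the ball of radius $1/K$ about $x^*$, $J$ is bounded by $K$ and has Lipschitz constant $K$. If $\alpha>0$, then also $\|F''(x)-F''(y)\|\le K\|x-y\|^\alpha$ on this ball.

Thus $(A_0)$ is the setting of [3]. A method *has order $t$ on a class* if it converges with order at least $t$ whenever $\|x_0-x^*\|$ is below a threshold that depends on $F$ only through $K$. The *optimal order* is the supremum of such $t$ over all $p$-processor methods.

Notation: Vector norms are Euclidean, and the norm of a polynomial is the Euclidean norm of its coefficients. The letter $C$ and the symbol $O(\cdot)$ stand for constants that may depend on $n$, $K$, $\alpha$ and $V$, but not on $k$ or $\epsilon_0$.

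LEMMA 1. *Let $F$ satisfy $(A_\alpha)$, and let $\theta=\min\{1,1/(8\max_i\|A_i\|)\}$. Suppose that $\epsilon_{k-2}$ is sufficiently small, that $\epsilon_k\le\epsilon_{k-1}/2\le\epsilon_{k-2}/4$, and that $\|x_l-x^*\|\le\theta\epsilon_l$ for $l=k-2:k$. Then $B_k$ is well-defined and*

$$\|B_k-J(y_k)\|\le C\epsilon_{k-1}\epsilon_{k-2}^\alpha .$$

*Proof.* Fix a row and drop the index $i$. For $k-2\le l<j\le k$ we have $\sigma(y_j-y_l)=\epsilon_j-\epsilon_l+\sigma(x_j-x_l)$. Hence

$$|\sigma(y_j-y_l)|\ge\epsilon_l/4,\qquad \|y_j-y_l\|\le C\epsilon_l. \tag{5}$$

Let

$$T(x,y)=f(x)-f(y)-\tfrac12(\nabla f(x)+\nabla f(y))^T(x-y).$$

If $x$ and $x'$ are within distance $\rho$ of $y$, then

$$|T(x,y)-T(x',y)|\le C\rho^{1+\alpha}\|x-x'\|,\qquad |T(x,y)|\le C\rho^{2+\alpha}. \tag{6}$$

For $\alpha>0$ the first inequality follows from $2\nabla_xT=\nabla f(x)-\nabla f(y)-\nabla^2f(x)(x-y)$. For $\alpha=0$ it follows by writing the difference as

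$$\left[f(x)-f(x')-\tfrac12(\nabla f(x)+\nabla f(y))^T(x-x')\right]-\tfrac12(\nabla f(x)-\nabla f(x'))^T(x'-y).$$

The second inequality is the case $x'=y$.

Let $\mu_l=\nabla f(y_l)^Tv_0$, and let $h_l=O(\epsilon_l^2)$ be the error of $g_l$ as an approximation to $(\nabla f(y_l)^Tv_j)_{j=1}^{p-1}$. By (2) and (3),

$$D_{jl}=\frac{\mu_j+\mu_l}{2}+\frac{T(y_j,y_l)-\frac12(h_j+h_l)^Tu(y_j-y_l)}{\sigma(y_j-y_l)}.$$

Put $Z(x)=T(x,y_{k-2})-\frac12h_{k-2}^Tu(x-y_{k-2})$. Using (5) and (6),

$$D_{k,k-1}+D_{k,k-2}-D_{k-1,k-2}-\mu_k=\frac{Z(y_k)}{\sigma(y_k-y_{k-2})}-\frac{Z(y_{k-1})}{\sigma(y_{k-1}-y_{k-2})}+O(\epsilon_{k-1}^{1+\alpha}). \tag{7}$$

The two fractions nearly cancel. By (6), their numerators are $O(\epsilon_{k-2}^{2+\alpha})$ and differ by $O(\epsilon_{k-1}\epsilon_{k-2}^{1+\alpha})$. By (5), their denominators have modulus at least $\epsilon_{k-2}/4$ and differ by $O(\epsilon_{k-1})$. So (7) is $O(\epsilon_{k-1}\epsilon_{k-2}^\alpha)$. Since $h_k=O(\epsilon_k^2)$, comparison of (4) with (2) completes the proof. ∎

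THEOREM 2. *Let $F$ satisfy $(A_\alpha)$, and let each equation involve a known set of at most $p$ unknowns. If $\|x_0-x^*\|$ is sufficiently small, depending on $F$ only through $K$, then the algorithm of Figure 1 is well-defined and converges to $x^*$ with order at least $\kappa_\alpha$.*

*Proof.* As $x_0\to x^*$ we have $\epsilon_0\to0$, $\Lambda\to\infty$ and $\Lambda\epsilon_0\to0$. We may therefore assume that $\epsilon_{k+1}\le\epsilon_k/2$ for all $k$.

We show by induction that $\|x_k-x^*\|\le\theta\epsilon_k$. This holds for $k\le2$ because $\|x_0-x^*\|\le C\epsilon_0^2$. If it holds up to $k\ge2$, then Lemma 1 gives $\|B_k^{-1}\|\le2K$ and

$$\|x_{k+1}-x^*\|\le C\left(\|B_k-J(y_k)\|\,\epsilon_k+\epsilon_k^2\right).$$

For $k\ge3$ we have $\epsilon_k\le\Lambda\epsilon_{k-1}\epsilon_{k-2}\epsilon_{k-3}^\alpha$. Since $\epsilon_{k-2}^{1-\alpha}\epsilon_{k-3}^\alpha\le\epsilon_0$, this gives $\epsilon_k\le\epsilon_{k-1}\epsilon_{k-2}^\alpha$, and so

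$$\|x_{k+1}-x^*\|\le C\epsilon_k\epsilon_{k-1}\epsilon_{k-2}^\alpha=(C/\Lambda)\,\epsilon_{k+1}\le\theta\epsilon_{k+1}.$$

The first step, $k=2$, gives only $\|x_3-x^*\|\le C\epsilon_2\epsilon_1$. The update of $\epsilon_3$ in Figure 1 must therefore be read without its last factor:

$$\epsilon_3=\Lambda\epsilon_2\epsilon_1 .$$

This starting convention is part of the algorithm. With it, the induction hypothesis holds at $k=3$. At the next step we then have $\epsilon_3\le\Lambda\epsilon_2\epsilon_1^\alpha$, and for the same reason we take $\epsilon_4=\Lambda^2\epsilon_3\epsilon_2\epsilon_1^\alpha$. This gives $\|x_4-x^*\|\le(C/\Lambda)\epsilon_4$. As $\Lambda^2\epsilon_0\to0$, the inequality $\epsilon_k\le\epsilon_{k-1}\epsilon_{k-2}^\alpha$ holds for all $k\ge4$. The induction therefore continues with the update exactly as displayed in Figure 1.

Finally, the positive numbers $b_k=-\log\epsilon_k-(\log\Lambda)/(1+\alpha)$ satisfy $b_{k+1}=b_k+b_{k-1}+\alpha b_{k-2}$ for $k\ge4$. Hence $b_k$ is at least a positive multiple of $\kappa_\alpha^k$. ∎

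**3. Optimality.** We show next that no choice of points and no amount of memory gives a higher order. A pattern that admits a nonsingular Jacobian satisfies $i\in S_i$ after the equations are reordered, and we assume this.

Let $\|G\|_{2+\alpha}$ be the sum of the suprema over $R^n$ of $\|G\|$, $\|G'\|$ and $\|G''\|$ and, if $\alpha>0$, the $\alpha$-Hölder constant of $G''$. If $\|G\|_{2+\alpha}\le\delta\le1/2$, then $F(x)=x-x_0+G(x)$ has a unique zero. This zero is within $\delta$ of $x_0$, and $(A_\alpha)$ holds with $K=2$.

LEMMA 3. *Given $n$, $D$ and $m$, there is $\theta\in(0,1]$ with the following property. For any polynomials $Q_1,\dots,Q_m$ on $R^n$ of degree at most $D$, there is a point $z$, $\|z\|\le1$, such that $|Q_i(z')|\ge\theta\|Q_i\|$ for all $i$ whenever $\|z'-z\|\le\theta$.*

*Proof.* We may assume $\|Q_i\|=1$. The maximum of $|Q_1\cdots Q_m|$ on the unit ball is positive and depends continuously on the $Q_i$. By compactness it has a positive lower bound. The factors are uniformly bounded and uniformly Lipschitz on the ball of radius 2, so a maximizing point serves as $z$. ∎

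THEOREM 4. *Let $|S_i|=p$ for all $i$, and let $0\le\alpha\le1$. For every $p$-processor method, every $x_0$ and every $\delta\in(0,1/2]$, there is a system $F(x)=x-x_0+G(x)$ with this pattern and with $\|G\|_{2+\alpha}\le\delta$ such that, for some constant $A$,*

$$\|x_k-x^*\|\ge\exp(-A\kappa_\alpha^k)\quad\text{for all }k.$$

*Hence the optimal order on the systems with this pattern that satisfy $(A_\alpha)$ is exactly $\kappa_\alpha$. In particular this is so for full systems with $p=n$.*

*Proof.* Take $x_0=0$. Let $\theta$ be given by Lemma 3 for $n+1$ affine functions. For a small $\eta>0$ define

$$\epsilon_k=\eta\,2^{-k}\epsilon_{k-1}\epsilon_{k-2}\epsilon_{k-3}^\alpha\quad(k\ge0),\qquad\epsilon_k=1\quad(k<0).$$

We may assume $\sum_{j>k}\epsilon_j\le\theta\epsilon_k$. The constants $C$ below do not depend on $\eta$.

We construct systems $F_k$ with zeros $c_k$, starting from $F_0(x)=x$ and $c_0=0$. The system $F_k$ agrees with all values returned in the rounds before $k$. These values determine $x_k$ and the set $X_k$ of points of round $k$.

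The projection of $X_k$ on the variables $S_i$ consists of at most $p$ points of $R^p$. So there is an affine function $\ell_{ki}$ of these variables, with unit gradient, that vanishes on $X_k$. Apply Lemma 3 to the functions $z\mapsto\ell_{ki}(c_k+\epsilon_kz)$ and to the first component of $c_k+\epsilon_kz-x_k$. Each has norm at least $\epsilon_k$. With the resulting $z$, set $c_{k+1}=c_k+\epsilon_kz$. All later centres stay within $\theta\epsilon_k$ of $c_{k+1}$, and therefore

$$|\ell_{ki}(c_j)|\ge\theta\epsilon_k,\qquad\|c_j-x_k\|\ge\theta\epsilon_k\qquad(j>k). \tag{8}$$

Let $\chi$ be a smooth function on $R^p$ with $\chi(0)=1$ that vanishes outside the open unit ball. With $c=c_{k+1}$, and $\ell_{ji}\equiv1$ for $j<0$, put

$$\psi_{ki}(x)=\chi\!\left(\frac{(x-c)_{S_i}}{\theta\epsilon_{k-3}}\right)\frac{\ell_{k-1,i}(x)}{\ell_{k-1,i}(c)}\,\frac{\ell_{k-2,i}(x)}{\ell_{k-2,i}(c)}.$$

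Then $\psi_{ki}(c)=1$. The affine factors vanish on $X_{k-1}$ and $X_{k-2}$. By (8), the cutoff vanishes on $X_j$ for $j\le k-3$.

In the variable $(x-c)/\epsilon_{k-3}$, the derivatives of $\psi_{ki}$ up to order three are $O(\epsilon_{k-3}^2/(\epsilon_{k-1}\epsilon_{k-2}))$, again by (8). Hence

$$\|\psi_{ki}\|_{2+\alpha}\le C/(\epsilon_{k-1}\epsilon_{k-2}\epsilon_{k-3}^\alpha).$$

Define the components of the next system by

$$F_{k+1,i}=F_{k,i}-F_{k,i}(c_{k+1})\,\psi_{ki}, \tag{9}$$

and answer round $k$ with $F_{k+1}$. This system has the required pattern, vanishes at $c_{k+1}$, and preserves all earlier values.

Inductively $\|F_k'\|\le2$, so $\|F_k(c_{k+1})\|\le2\epsilon_k$ and $\|F_{k+1}-F_k\|_{2+\alpha}\le C\eta2^{-k}$. For small $\eta$ these bounds sum to at most $\delta$, which also maintains $\|F_k'\|\le2$.

The limit $F$ reproduces the whole run and vanishes at $x^*=\lim c_k$. By (8), $\|x_k-x^*\|\ge\theta\epsilon_k$. Finally, $\kappa_\alpha^{-k}\log(1/\epsilon_k)$ is a convex combination of its three predecessors plus a term that is summable in $k$. It is therefore bounded.

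The last assertion of the theorem follows from Theorem 2, since $\delta$ is arbitrary. ∎

**4. Fewer Processors than Unknowns.** We now consider full systems with $n=qp+r$, $0\le r<p$. The latest $q$ rounds fall $r+1$ points short of determining a linear model. We show that each missing direction can be recovered from curvature information about $q$ rounds older, and essentially no sooner.

We begin with the bound on the order. Entire functions admit no cutoffs, so we track the Taylor coefficients of the cubic polynomials that vanish at recent points.

Notation: $\Pi_d$ is the space of polynomials on $R^n$ of degree at most $d$, and $e_1,\dots,e_n$ are the coordinate vectors. For $Q\in\Pi_{d+1}$, $E_zQ\in\Pi_d$ is the Taylor polynomial of degree $d$ of $y\mapsto Q(z+y)$. We put $N(j)=j(n+1)-j(j-1)/2$.

LEMMA 5. *If a subspace $W\subset\Pi_{d+1}$ has codimension less than $N(j)$, then $E_zW$ has codimension less than $j$ in $\Pi_d$ for some $z$.*

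*Proof.* Order the multi-indices by degree and then lexicographically. Call $\beta$ *dependent* if there are rational functions $a_{\beta'}(z)$ with

$$\partial^\beta Q=\sum_{\beta'<\beta}a_{\beta'}\,\partial^{\beta'}Q\qquad\text{for all }Q\in W.$$

Differentiating this identity shows that each $\beta+e_i$ is then dependent as well.

The number of dependent indices of degree at most $d$ is the codimension of $E_zW$ for generic $z$. The number of degree at most $d+1$ is the codimension of $W$, because the derivatives up to order $d+1$ determine $Q$.

Suppose there are $j$ dependent indices $\beta$ of degree at most $d$. The $j$ sets $\{\beta,\beta+e_1,\dots,\beta+e_n\}$ consist of dependent indices, and any two of them share at most one element. Their union has at least $N(j)$ elements, a contradiction. ∎

For $\|c\|\le1$ and $0<\epsilon\le1$, let $T^d_{c,\epsilon}P$ be the Taylor polynomial of degree $d$ of $y\mapsto\epsilon^{-d}P(c+\epsilon y)$. We say that a subspace $I\subset\Pi_3$ is *$(d,s,\nu)$-free at $(c,\epsilon)$* if there are a subspace $W\subset\Pi_d$ of codimension at most $s$ and a linear map $R:W\to I$ such that

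$$T^d_{c,\epsilon}RQ=Q,\qquad\|RQ\|\le\|Q\|/\nu\qquad(Q\in W).$$

LEMMA 6. *(a) A subspace of $\Pi_3$ of codimension at most $s$ is $(3,s,1/C)$-free at every $(c,\epsilon)$.*

*(b) If $I$ is $(d,s,\nu)$-free, it remains so when $\epsilon$ is decreased. A subspace of codimension at most $s'$ in $I$ is $(d,s+s',\nu)$-free.*

*(c) Let $I$ be $(d+1,s,\nu)$-free at $(c,\epsilon)$, where $d\le2$, $j\le\dim\Pi_d$ and $s<N(j)$. There is a nonzero polynomial $\Delta$, of degree bounded in terms of $n$, such that $I$ is $(d,j-1,\nu\epsilon/C_\theta)$-free at $(c+\epsilon z,\epsilon)$ whenever*

$$\|z\|\le2,\qquad\|c+\epsilon z\|\le1,\qquad|\Delta(z)|\ge\theta\|\Delta\|,\qquad\nu\ge C_\theta\,\epsilon .$$

*Here $\theta>0$ is arbitrary and $C_\theta$ depends only on $n$ and $\theta$.*

*Proof.* Part (a) holds because the inverse of $T^3_{c,\epsilon}$ on $\Pi_3$ is uniformly bounded.

For (b), decreasing $\epsilon$ multiplies each coefficient of $T^d_{c,\epsilon}P$ by a fixed factor that is at least 1. For a subspace $I'$ of $I$, replace $W$ by $R^{-1}I'$.

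For (c), let $\rho=\dim\Pi_d-j+1$. Let $\Delta(z)$ be the sum of the squares of the $\rho\times\rho$ minors of $E_z|_W$ in orthonormal bases. By Lemma 5, $\Delta\ne0$. It depends continuously on $W$, which ranges over finitely many compact Grassmannians, so $\|\Delta\|\ge1/C$.

Since $\|E_z\|\le C$, the condition on $\Delta(z)$ bounds the $\rho$-th singular value of $E_z|_W$ below by some $a=a(n,\theta)>0$. Thus $\|E_zQ\|\ge a\|Q\|$ on a subspace $U\subset W$ of dimension $\rho$. For $Q\in U$ put $HQ=T^d_{c+\epsilon z,\epsilon}RQ$. Taylor's formula gives

$$\|HQ-\epsilon E_zQ\|\le C\epsilon^2\|RQ\|\le C\epsilon^2\|Q\|/\nu .$$

If $\nu/\epsilon$ is large enough, then $\|HQ\|\ge a\epsilon\|Q\|/2$. The subspace $HU$ and the map $RH^{-1}$ have the required properties. ∎

THEOREM 7. *Let $M=\lfloor n/3\rfloor$. Let $m$ be an integer with $1\le m\le r+1$, $mq\ge2$, $m(m-1)\le p$ and $(m+1)q\le M$. Let $t>1$ be the root of*

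$$t^{-1}+t^{-q-1}+t^{-(m+1)q}+\sum_{j>M}t^{-j}=1. \tag{10}$$

*For every $p$-processor method, every $x_0$ and every $\delta\in(0,1/2]$, there is an entire system $F(x)=x-x_0+G(x)$, real on $R^n$ and with $\|G\|_{2+1}\le\delta$, such that $\|x_k-x^*\|\ge\exp(-At^k)$ for some $A$ and all $k$.*

*Proof.* Take $x_0=0$, and precede the method by $M$ rounds without evaluations. This changes only $A$. Let $u=(m+1)q$, so that $q+2\le u\le M$. Put $\epsilon_k=1$ for $k<0$ and

$$\epsilon_k=\eta^{(k+1)^2}\,\epsilon_{k-1}\epsilon_{k-q-1}\epsilon_{k-u}\prod_{0\le j<k-M}\epsilon_j\qquad(k\ge0). \tag{11}$$

We repeat the construction of Theorem 4 with different functions $\psi$. Let $\ell_j$ be an affine function of norm 1 that vanishes on $X_j$. In round $j$ we choose $c_{j+1}=c_j+\epsilon_jz$ by applying Lemma 3 to at most five polynomials. These are $\ell_j(c_j+\epsilon_jz)$, the first component of $c_j+\epsilon_jz-x_j$, and up to three polynomials $\Delta$ specified below.

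The resulting $\theta$ depends only on $n$. For small $\eta$ all centres lie in the unit ball, and the conclusions of Lemma 3 hold at every centre after $c_j$. In particular, $|\ell_j|\ge\epsilon_j/C$ at all these centres.

We claim that for each $k$ there is $P_k\in\Pi_3$ of norm 1 that vanishes on $X_j$ for $k-M\le j<k$ and satisfies

$$|P_k(c_{k+1})|\ge\epsilon_{k-1}\epsilon_{k-q-1}\epsilon_{k-u}/C. \tag{12}$$

For $k\le M$ take $P_k=1$. For $k>M$ let $I_j$ be the space of cubics that vanish on $X_{k-M},\dots,X_j$. Put

$$a=k-u,\qquad b=k-q-1,\qquad s=\lfloor p/2\rfloor .$$

We apply Lemma 6(c) in the three rounds $a<b<k-1$.

*Round $a$.* The space $I_a$ is $(3,Mp,1/C)$-free at $(c_a,\epsilon_a)$, and $N(s+1)>3np/8>Mp$. Include the polynomial $\Delta$ of Lemma 6(c) in the choice of $c_{a+1}$. Then $I_a$ is $(2,s,\epsilon_a/C)$-free at $(c_b,\epsilon_b)$.

*Round $b$.* Since $b-a=mq-1$, the space $I_b$ is $(2,s+(mq-1)p,\epsilon_a/C)$-free at $(c_b,\epsilon_b)$. Moreover,

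$$s+(mq-1)p\le mqp-p/2<N(m).$$

Include the corresponding $\Delta$ in the choice of $c_{b+1}$. Then $I_b$ is $(1,m-1,\epsilon_a\epsilon_b/C)$-free at $(c_{k-1},\epsilon_{k-1})$.

*Round $k-1$.* Since $m-1+qp\le n$, the space $I_{k-1}$ is $(1,n,\epsilon_a\epsilon_b/C)$-free at $(c_{k-1},\epsilon_{k-1})$, and $n<N(1)$. Include the corresponding $\Delta$ in the choice of $c_k$. Then $I_{k-1}$ is $(0,0,\epsilon_a\epsilon_b\epsilon_{k-1}/C)$-free at $(c_{k+1},\epsilon_{k-1})$, which is (12).

The condition $\nu\ge C_\theta\epsilon$ holds each time if $\eta$ is small, because (11) gives

$$\epsilon_a\le\eta,\qquad\epsilon_b\le\eta\epsilon_a,\qquad\epsilon_{k-1}\le\eta\epsilon_{k-2}\epsilon_{k-q-2}\le\eta\epsilon_b\epsilon_a.$$

Round $j$ serves only the three indices $k=j+u$, $j+q+1$ and $j+1$. The polynomials $\Delta$ it uses are determined before $c_{j+1}$ is chosen. This proves the claim.

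Now let

$$\Psi_k(x)=e^{-x^Tx}P_k(x)\prod_{0\le j<k-M}\ell_j(x),$$

and use $\psi_{ki}=\Psi_k/\Psi_k(c_{k+1})$ in (9). This function vanishes at the points of all rounds before $k$.

Both $\|\Psi_k\|_{2+1}$ and the maximum of $|\Psi_k|$ on the complex ball of radius $k$ are at most $C^{(k+1)^2}$. By (11) and (12), the same two norms of $F_{k+1}-F_k$ are at most $(C\eta)^{(k+1)^2}$. For small $\eta$ the limit $F$ is therefore entire, and $\|G\|_{2+1}\le\delta$.

As before, $\|x_k-x^*\|\ge\theta\epsilon_k$. By (10) and (11), $t^{-k}\log(1/\epsilon_k)$ is at most the largest of its predecessors plus a summable term, so it is bounded. ∎

The next theorem gives a method that nearly attains this bound. It corrects columns cyclically, as in Polak [9]. Most columns need not be fully accurate, and we use this slack to measure second derivatives.

THEOREM 8. *On full systems satisfying $(A_1)$ there is a $p$-processor method of order $\tau_q$. If $p$ is sufficiently large in terms of $q$ and $r$, there is one of order*

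$$\left(\tau_q^L+\frac1{(q+1)3^{q+1}}\right)^{1/L},\qquad L=q(r+3)+1.$$

*Proof.* Write $J^*=J(x^*)$ and $\tau=\tau_q$. For each column $l$ we store a pair $(d_l,g_l)$ with $d_l$ near $e_l$. Its *error* is $\|g_l-J^*d_l\|$. The pairs are renewed in cyclic order.

Round $k$ evaluates $F$ at $y_k=x_k+\epsilon_ke_l$, where $l$ is the first column to be renewed in round $k+1$. After the round we solve $Bd_l=g_l$, $l=1:n$, and set $x_{k+1}=y_k-B^{-1}F(y_k)$. All forward differences in round $k$ use the step $\epsilon_k^2$. There are three kinds of renewal.

* The first renewal of each round is $d_l=(y_{k-1}-y_k)/\epsilon_{k-1}$, $g_l=(F(y_{k-1})-F(y_k))/\epsilon_{k-1}$. It needs no further evaluation.
* A *fine* renewal has $d_l=e_l$, and $g_l$ is the forward difference along $e_l$ at $y_k$.
* A *shifted* renewal uses instead the forward difference at $y_k+\epsilon_{k-1}e_a$, for some $a$.

Take $\epsilon_0$ and $\Lambda$ as in Figure 1. Set $x_k=x_0$ and $\epsilon_k=\epsilon_0\Lambda^{-k}$ for $k\le q+1$; round 0 evaluates only $F(y_0)$. Thereafter let $\epsilon_{k+1}=\Lambda\epsilon_k\epsilon_{k-q}$, except where stated.

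We maintain $\|x_k-x^*\|\le\theta\epsilon_k$ for a small $\theta=\theta(n)$. For small $\epsilon_0$, the matrix $(d_1,\dots,d_n)$ is then within $1/2$ of the identity. Fine renewals in round $k$ have error $O(\epsilon_k)$, and the others have error $O(\epsilon_{k-1})$. Suppose that

$(*)$ each of the latest $n$ renewals was made after round $k-q$, or is a fine renewal of round $k-q$.

Then $\|B-J^*\|\le C\epsilon_{k-q}$. Hence $\|x_{k+1}-x^*\|\le(C/\Lambda)\epsilon_{k+1}$, and the induction continues.

A *plain* round makes its first renewal and then $p-1$ fine ones. If all rounds are plain, $(*)$ holds because $r\le p-1$. The numbers $b_k=-\log(\Lambda\epsilon_k)$ then satisfy $b_{k+1}=b_k+b_{k-q}$, which gives the order $\tau$.

For the second method put $m=r+1$ and $s=r+q$. Rounds $1:q+1$ are plain, and the later rounds are grouped in periods of length $L$. Consider a period with first round $k_0$ and last round $k_1$. Call *special* the $m$ columns that are not among its last $qp-1=n-m$ renewals. They are known in advance, since the number of renewals in each round is fixed. The period has four parts.

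1. For each special $a$ there are $q$ consecutive *learning* rounds. Each makes its first renewal, then $p-2-s$ renewals shifted along $e_a$, then $s$ fine ones. This takes $p$ evaluations. For each $a$, all but $r+q(s+2)$ columns receive a shifted difference.
2. There follow $q$ plain rounds.
3. Round $k_1-q$ computes the missing shifted differences, and also the forward differences $\hat g_a$ at $y_{k_1-q}$ for all special $a$. These are not counted as renewals. They take $E=m(r+q(s+2)+2)$ evaluations. The round is otherwise plain, and makes $p-E$ renewals.
4. The period ends with $q$ plain rounds.

We check $(*)$. If round $k-q$ is a learning round, the next $q$ rounds make at least $q(p-1)=n-s$ renewals, and its own last $s$ renewals are fine. Otherwise all its renewals but the first are fine. At least $q(p-1)+p-E-1$ consecutive renewals then qualify, and this is at least $n$ for large $p$.

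We now improve the step that follows round $k_1$. Let $\gamma=\Lambda\epsilon_{k_0-q-1}$. Every round $j$ of the period satisfies $\epsilon_j/\epsilon_{j-1}\le\gamma$ and $\epsilon_{j-1}\le\gamma$. For each special $a$ and each $l$, some round $j\le k_1-q$ has supplied a shifted difference

$$g=J^*e_l+\epsilon_{j-1}F''(x^*)[e_a,e_l]+O(\epsilon_j+\epsilon_{j-1}^2).$$

The matrix $B$ obtained after round $k_1$ has error $O(\epsilon_{k_1-q})=O(\epsilon_j)$. Therefore

$$H_{al}=(g-Be_l)/\epsilon_{j-1}=F''(x^*)[e_a,e_l]+O(\gamma).$$

By Taylor's formula and the symmetry of $F''$,

$$\hat g_a+\sum_lH_{al}\,(y_{k_1}-y_{k_1-q})_l=J^*e_a+O(\gamma\epsilon_{k_1-q}).$$

For this step only, use these vectors, with $d_a=e_a$, in the special columns. The other columns have error $O(\epsilon_{k_1-q+1})=O(\gamma\epsilon_{k_1-q})$. The induction thus continues with $\epsilon_{k_1+1}=\Lambda\gamma\epsilon_{k_1}\epsilon_{k_1-q}$, that is,

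$$b_{k_1+1}=b_{k_1}+b_{k_1-q}+b_{k_0-q-1}.$$

Put $w_k=b_k+\sum_{i=1}^q\tau^{i-q-1}b_{k-i}$. An ordinary step gives $w_{k+1}=\tau w_k$, so

$$w_{k_0+L}=\tau^Lw_{k_0}+b_{k_0-q-1}.$$

Since $0<b_k\le b_{k+1}\le3b_k$, we have $w_{k_0}\le(q+1)b_{k_0}\le(q+1)3^{q+1}b_{k_0-q-1}$. The stated order follows. ∎

COROLLARY 9. *Let $\omega(n,p)$ be the optimal order on full systems satisfying $(A_1)$, or on those among them that are entire. Fix $q\ge1$ and let $n=qp+r$, $0\le r<p$.*

*(a) There is $c_q>0$ such that, for each $r$ with $(q,r)\ne(1,0)$ and all sufficiently large $p$,*

$$\frac{c_q}{r+1}\,\tau_q^{-qr}\le\omega(n,p)-\tau_q\le8\,\tau_q^{-qr}.$$

*(b) Along any sequence with $p\to\infty$, we have $\omega(n,p)\to\tau_q$ if and only if $r\to\infty$.*

*Proof.* Write $\tau=\tau_q$. The lower bound in (a) follows from Theorem 8, because $(\tau^L+c)^{1/L}-\tau\ge c\tau^{-L}/(2L)$ for $0<c\le1$.

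The exponents in (10) are distinct, so its root satisfies $\tau<t\le2$. Since $\tau^{-1}+\tau^{-q-1}=1$,

$$t-\tau\le4(\tau^{-1}-t^{-1})\le4\left(\tau^{-(m+1)q}+\frac{\tau^{-M}}{\tau-1}\right). \tag{13}$$

Theorem 7 with $m=r+1$ now gives the upper bound in (a).

If $r\to\infty$, then (13) applies eventually with any fixed $m\ge2$, while $\omega\ge\tau$ by Theorem 8. Hence $\omega\to\tau$. Otherwise $r$ is constant along a subsequence, and there Theorem 8 keeps $\omega-\tau$ bounded away from zero. ∎

Note: The results count rounds of evaluations in exact arithmetic, and do not address rounding errors or communication costs. For $p=n$ and functions smoother than $(A_1)$ requires, we have not determined the optimal order. For entire functions it is at least $1.839\ldots$ by Theorem 2. It is at most 2, by the construction of Theorem 7 with $P_k=1$, all the factors $\ell_0,\dots,\ell_{k-1}$, and $\epsilon_k=\eta^{(k+1)^2}\prod_{0\le j<k}\epsilon_j$.
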